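# A SHORT CONVERGENCE PROOF FOR A SMOOTHING METHOD FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Shen and Zhang smoothed mathematical programs with complementarity constraints (MPCC) by the integral of the sigmoid function. Their main theorem states that, as the smoothing parameter tends to zero, an accumulation point of KKT solutions to the smooth problems is C-stationary if it satisfies MPCC-MFCQ. We give a short, self-contained proof of this theorem under the same hypotheses. The inequality $te^{-t}\le 1$ shows that the normalized multipliers solve one closed system, which at parameter zero is the Fritz John form of C-stationarity. A single passage to the limit therefore suffices. We also show, by an example with a convex quadratic objective, that their further claim of S-stationarity under MPCC-LICQ and the weak second-order necessary condition is false. Under those two hypotheses we prove M-stationarity, and we prove S-stationarity under an additional rate condition on the biactive constraints.

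**Key words:** *mathematical programs with complementarity constraints, smoothing method, Fritz John multipliers, C-stationary point, M-stationary point*

**Mathematics Subject Classification:** *90C30, 90C33*

## 1 Introduction

The subject of this paper is the mathematical program with complementarity constraints (MPCC)

$$
\begin{aligned}
&\min f(x)\\
&\text{s.t. } g(x)\le 0,\quad h(x)=0,\\
&\qquad G(x)\ge 0,\quad H(x)\ge 0,\quad G(x)^TH(x)=0,
\end{aligned}\tag{1.1}
$$

with twice continuously differentiable data $f:\Re^n\to\Re$, $g:\Re^n\to\Re^m$, $h:\Re^n\to\Re^p$ and $G,H:\Re^n\to\Re^l$.

The Mangasarian–Fromovitz constraint qualification fails throughout the feasible set of (1.1), so specially adapted stationarity concepts and algorithms are used (see [13]). A smoothing method replaces each complementarity condition by a smooth equation with a parameter, and then drives the parameter to zero. For example, Fukushima and Pang [6] use a perturbed Fischer–Burmeister function. They obtain B-stationary limits under MPCC-LICQ, a second-order necessary condition and asymptotic weak nondegeneracy.

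The log-exponential function

$$
-\alpha\ln\big(e^{-a/\alpha}+e^{-b/\alpha}\big),\qquad \alpha>0, \tag{1.2}
$$

which approximates $\min\{a,b\}$, is used for the same purpose in [3, 10, 17]. In particular, Yin and Zhang [17] obtain B-stationary limits under MPCC-LICQ, a second-order necessary condition and upper level strict complementarity.

He, Shen and Zhang [8] start from the Chen–Mangasarian function [4]

$$
t+\alpha\ln\big(1+e^{-t/\alpha}\big),
$$

and arrive at a constraint function that coincides with (1.2). Their main result [8, Theorem 3.1] says that accumulation points of KKT solutions are C-stationary under MPCC-MFCQ alone. The proof first determines the limits of the smoothed gradients on three index sets. It then bounds the multipliers by a limiting argument based on positive-linear independence, and finally takes a second limit to verify stationarity. This is also the pattern used in [9] for the relaxation method of Scholtes [14]. Related methods have been analyzed through the Clarke subdifferential of the minimum function [16], or through asymptotic C-stationarity and an associated regularity condition [1, 15].

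Our purpose is to prove the theorem of [8] with less. On the feasible set of the smooth problem, the coefficient of $\nabla G_i$ in the gradient of the $i$-th smoothed constraint is exactly $e^{-G_i/\alpha}$, and

$$
0\le G_i\,e^{-G_i/\alpha}\le\alpha .
$$

The same is true of $H_i$. Complementary slackness thus holds up to an error $\alpha$ before any limit is taken, by one formula that is valid for every index. This removes the case analysis of limiting gradients. Normalizing the multipliers together with the coefficient of $\nabla f$ removes the separate boundedness argument. The resulting proof uses one convergent subsequence and the definition of MPCC-MFCQ, and no nonsmooth analysis or theorem of the alternative.

The general devices involved are known. Stationarity systems for (1.1) were written without index sets by Guo, Lin and Ye [7], for computational purposes. Approximate complementary slackness in product form appears in [2]. Excluding a zero Fritz John multiplier by a constraint qualification goes back to [11], and was applied to MPCC in [5]. What we add is the observation that the inequality above places the smooth problems and their limit in a single closed system of this kind.

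A second result of [8], Theorem 3.3 there, asserts S-stationarity under MPCC-LICQ and the weak second-order necessary condition. That statement is false, so we give a counterexample and prove a corrected version. The existence results and numerical experiments of [8] are not considered.

Section 2 fixes the definitions and the smooth problem. Section 3 contains the proof of the main theorem and the corrected second-order result. The counterexample is in Section 4, and Section 5 concludes.

## 2 Preliminaries and the Smoothing Method

Let $\mathcal F$ be the feasible set of (1.1), and write $I_g(x)=\{i\mid g_i(x)=0\}$. For $x\in\mathcal F$ put

$$
\begin{aligned}
I_{0+}(x)&=\{i\mid G_i(x)=0<H_i(x)\},\\
I_{00}(x)&=\{i\mid G_i(x)=0=H_i(x)\},\\
I_{+0}(x)&=\{i\mid G_i(x)>0=H_i(x)\}.
\end{aligned}
$$

For a vector function such as $g$, the matrix $\nabla g(x)$ has the gradients $\nabla g_i(x)$ as its columns.

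**Definition 2.1.** Let $\bar x\in\mathcal F$, and consider the family

$$
\nabla h_i(\bar x)\ \ (1\le i\le p),\qquad \nabla G_i(\bar x)\ \ (G_i(\bar x)=0),\qquad \nabla H_i(\bar x)\ \ (H_i(\bar x)=0). \tag{2.1}
$$

*MPCC-MFCQ* holds at $\bar x$ if this family is linearly independent and some $d\in\Re^n$ orthogonal to all its members satisfies $\nabla g_i(\bar x)^Td<0$ for every $i\in I_g(\bar x)$. *MPCC-LICQ* holds at $\bar x$ if the family is linearly independent after the vectors $\nabla g_i(\bar x)$, $i\in I_g(\bar x)$, are added.

MPCC-LICQ implies MPCC-MFCQ, because the inner products of $d$ with linearly independent vectors can be prescribed freely.

**Definition 2.2.** Let $L(x,\lambda,\mu,u,v)=f(x)+\lambda^Tg(x)+\mu^Th(x)-u^TG(x)-v^TH(x)$. A point $\bar x\in\mathcal F$ is *W-stationary* if there are multipliers with

$$
\begin{gathered}
\nabla_xL(\bar x,\lambda,\mu,u,v)=0,\qquad \lambda\ge0,\qquad \lambda^Tg(\bar x)=0,\\
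u_i=0\ \ (i\in I_{+0}(\bar x)),\qquad v_i=0\ \ (i\in I_{0+}(\bar x)).
\end{gathered}
$$

It is called

1. *C-stationary* if they can be chosen with $u_iv_i\ge0$ for all $i\in I_{00}(\bar x)$;
2. *M-stationary* if they can be chosen with $u_i,v_i>0$ or $u_iv_i=0$, for each $i\in I_{00}(\bar x)$;
3. *S-stationary* if they can be chosen with $u_i,v_i\ge0$ for all $i\in I_{00}(\bar x)$.

For $\alpha>0$, the smooth problem of [8] is

$$
\min f(x)\quad\text{s.t. } g(x)\le0,\quad h(x)=0,\quad \Phi(x,\alpha)=0, \tag{2.2}
$$

where

$$
\Phi_i(x,\alpha)=H_i(x)-\alpha\ln\big(1+e^{-(G_i(x)-H_i(x))/\alpha}\big),\qquad i=1,\dots,l.
$$

A *KKT solution* to (2.2) is a feasible point $x$ for which there are multipliers $(\lambda,\mu,\gamma)$ with

$$
\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu+\nabla_x\Phi(x,\alpha)\gamma=0,\qquad\lambda\ge0,\qquad\lambda^Tg(x)=0. \tag{2.3}
$$

Exponentiating the definition of $\Phi_i$ gives

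$$
e^{-\Phi_i/\alpha}=\xi_i+\eta_i,\qquad\text{where }\ \xi_i=e^{-G_i(x)/\alpha},\quad \eta_i=e^{-H_i(x)/\alpha}. \tag{2.4}
$$

Evaluate this identity and its derivative at a feasible point of (2.2), where $\Phi_i=0$. We obtain

$$
\xi_i+\eta_i=1,\qquad \nabla_x\Phi_i=\xi_i\nabla G_i+\eta_i\nabla H_i. \tag{2.5}
$$

In particular $\xi_i,\eta_i<1$, so $G_i,H_i>0$. Since $0\le te^{-t}\le1$ for $t\ge0$,

$$
0\le\xi_iG_i\le\alpha,\qquad 0\le\eta_iH_i\le\alpha. \tag{2.6}
$$

## 3 Convergence Analysis

We begin with the main theorem of [8].

**Theorem 3.1.** *Let $\alpha_k>0$ and $\alpha_k\to0$, and let $x_k$ be a KKT solution to problem (2.2) with $\alpha=\alpha_k$. If $\bar x\in\mathcal F$ is an accumulation point of $\{x_k\}$ at which MPCC-MFCQ holds, then $\bar x$ is a C-stationary point of problem (1.1).*

*Proof.* Let $(\lambda^k,\mu^k,\gamma^k)$ be multipliers at $x_k$, and let $\xi_i^k,\eta_i^k$ be the weights (2.4) at $(x_k,\alpha_k)$. Put $u_i^k=-\gamma_i^k\xi_i^k$ and $v_i^k=-\gamma_i^k\eta_i^k$. These two numbers have the same sign, and $|u_i^k|+|v_i^k|=|\gamma_i^k|$. Let $(\tau,\lambda,\mu,u,v)$ be the vector $(1,\lambda^k,\mu^k,u^k,v^k)$ divided by its $\ell_1$-norm, which is at least $|\gamma_i^k|$ for every $i$. By (2.3), (2.5) and (2.6), it solves the following system with $(x,\alpha)=(x_k,\alpha_k)$:

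$$
\begin{gathered}
\tau\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu-\nabla G(x)u-\nabla H(x)v=0,\\
\tau\ge0,\qquad\lambda\ge0,\qquad\lambda^Tg(x)=0,\qquad\|(\tau,\lambda,\mu,u,v)\|_1=1,\\
u_iv_i\ge0,\qquad|u_iG_i(x)|\le\alpha,\qquad|v_iH_i(x)|\le\alpha\qquad(i=1,\dots,l).
\end{gathered}\tag{3.1}
$$

All these conditions are closed, and the unit sphere is compact. Hence a limit along a subsequence solves (3.1) with $(x,\alpha)=(\bar x,0)$. For this solution, $\lambda_i$, $u_i$ and $v_i$ vanish unless the corresponding function $g_i$, $G_i$ or $H_i$ vanishes at $\bar x$.

Suppose that $\tau=0$. Multiplying the first line of (3.1) by the vector $d$ of Definition 2.1 gives $\sum_{i\in I_g(\bar x)}\lambda_i\nabla g_i(\bar x)^Td=0$, so $\lambda=0$. Linear independence of (2.1) then gives $(\mu,u,v)=0$, contrary to the normalization. Thus $\tau>0$, and $(\lambda,\mu,u,v)/\tau$ satisfies the definition of C-stationarity. □

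This proof needs only continuously differentiable data. The assumption $\bar x\in\mathcal F$ is automatic, since $\xi_i+\eta_i=1$ implies $0<\min\{G_i,H_i\}\le\alpha\ln2$.

We turn to second-order information. Let $\bar L_\alpha(x,\lambda,\mu,\gamma)=f(x)+\lambda^Tg(x)+\mu^Th(x)+\gamma^T\Phi(x,\alpha)$.

**Definition 3.2.** A KKT solution $x$ to (2.2) satisfies the *weak second-order necessary condition* if, for some multipliers satisfying (2.3),

$$
d^T\nabla_x^2\bar L_\alpha(x,\lambda,\mu,\gamma)\,d\ge0
$$

for every $d$ orthogonal to $\nabla g_i(x)$, $i\in I_g(x)$, and to all $\nabla h_i(x)$ and $\nabla_x\Phi_i(x,\alpha)$.

The next theorem replaces [8, Theorem 3.3]. Its proof uses the familiar negative curvature argument of [6, 14], and we claim no novelty for this technique.

**Theorem 3.3.** *Let $\alpha_k>0$ and $\alpha_k\to0$. Let $x_k$ be a KKT solution to (2.2) with $\alpha=\alpha_k$ that satisfies the weak second-order necessary condition. Suppose that $x_k\to\bar x\in\mathcal F$ along a subsequence, and that MPCC-LICQ holds at $\bar x$. Then $\bar x$ is M-stationary. It is S-stationary if, in addition, along that subsequence*

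$$
\alpha_k\,e^{(G_i(x_k)+H_i(x_k))/\alpha_k}\to0\qquad\text{for every } i\in I_{00}(\bar x). \tag{3.2}
$$

*Proof.* Run the proof of Theorem 3.1 on the given subsequence, with the multipliers of Definition 3.2. Because the limit $\tau$ is positive, $(\lambda^k,\mu^k,u^k,v^k)$ converges along a further subsequence to C-stationarity multipliers $(\bar\lambda,\bar\mu,\bar u,\bar v)$. Also $\gamma^k\to-(\bar u+\bar v)$. We may assume that $\xi^k\to\bar\xi$ and $\eta^k\to\bar\eta$. All index sets below refer to $\bar x$.

Put $M_j=\nabla G_j-\nabla H_j$ and

$$
w_j^k=\frac{\xi_j^k\eta_j^k}{\alpha_k}=\frac1{\alpha_k}\,e^{-(G_j(x_k)+H_j(x_k))/\alpha_k}.
$$

Differentiating (2.4) twice and using (2.5), we find that at $(x_k,\alpha_k)$

$$
\nabla_x^2\Phi_j=\xi_j^k\nabla^2G_j+\eta_j^k\nabla^2H_j-w_j^kM_jM_j^T. \tag{3.3}
$$

If $j\notin I_{00}$, then $G_j(\bar x)+H_j(\bar x)>0$, so $w_j^k\to0$.

Let $A_k$ be the matrix whose rows are the following vectors, evaluated at $(x_k,\alpha_k)$:

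$$
\nabla g_j\ (j\in I_g(\bar x)),\qquad\nabla h_j\ (1\le j\le p),\qquad\nabla_x\Phi_j\ (1\le j\le l),\qquad M_j\ (j\in I_{00}).
$$

The row $\nabla_x\Phi_j$ tends to $\nabla G_j(\bar x)$ for $j\in I_{0+}$, and to $\nabla H_j(\bar x)$ for $j\in I_{+0}$. For $j\in I_{00}$, the limits of $\nabla_x\Phi_j$ and $M_j$ arise from $\nabla G_j(\bar x)$ and $\nabla H_j(\bar x)$ by a linear transformation of determinant $-\bar\xi_j-\bar\eta_j=-1$. By MPCC-LICQ, $A_k$ therefore converges to a matrix of full row rank.

Fix $i\in I_{00}$, and let $e$ be the unit vector corresponding to the row $M_i$. For large $k$, the vectors $d_k=A_k^T(A_kA_k^T)^{-1}e$ are defined and bounded, and $A_kd_k=e$. They are admissible in Definition 3.2 because $I_g(x_k)\subseteq I_g(\bar x)$ for large $k$. Hence (3.3) gives

$$
\gamma_i^kw_i^k\le d_k^T\nabla_x^2L(x_k,\lambda^k,\mu^k,u^k,v^k)\,d_k-\sum_{j\notin I_{00}}\gamma_j^kw_j^k\big(M_j(x_k)^Td_k\big)^2,
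$$

and the right-hand side is bounded.

Suppose that $\bar u_i<0$ or $\bar v_i<0$. Since $\bar u_i\bar v_i\ge0$, the limit of $\gamma_i^k$ is positive, so $\{w_i^k\}$ is bounded. Consequently

$$
\bar u_i\bar v_i=\lim_{k\to\infty}(\gamma_i^k)^2\alpha_kw_i^k=0,
$$

which proves M-stationarity. Condition (3.2) says that $w_i^k\to\infty$. Under it, neither $\bar u_i$ nor $\bar v_i$ can be negative, and $\bar x$ is S-stationary. □

**Remark 3.4.** Condition (3.2) holds if, for some constant $c<1$, all $i\in I_{00}(\bar x)$ and all large $k$,

$$
G_i(x_k)+H_i(x_k)\le c\,\alpha_k\ln(1/\alpha_k).
$$

The next section shows that (3.2) cannot simply be omitted.

## 4 Discussion of S-Stationarity of Accumulation Points

Theorem 3.3 of [8] asserts S-stationarity under the hypotheses of Theorem 3.3 above, without (3.2). To test this assertion, take $x=(a,s,b,t)\in\Re^4$, $G(x)=(a,b)$ and $H(x)=(s,t)$, and consider

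$$
\begin{aligned}
&\min\ -a+b+\tfrac12(s-2t)^2+\tfrac12t^2\\
&\text{s.t. } a,s,b,t\ge0,\quad as+bt=0.
\end{aligned}\tag{4.1}
$$

**Theorem 4.1.** *For problem (4.1), MPCC-LICQ holds at the origin, and the origin is not S-stationary. Nevertheless, there are $\alpha_k\to0^+$ and $x_k\to0$ such that $x_k$ is a strict local minimizer of (2.2) with $\alpha=\alpha_k$. Each $x_k$ is a KKT solution satisfying the weak second-order necessary condition.*

*Proof.* The gradients of $G$ and $H$ are the four coordinate vectors, so MPCC-LICQ holds. At the origin both indices are biactive, and the unique multipliers are $u=(-1,1)$ and $v=(0,0)$. Hence the origin is not S-stationary.

By (2.4), the feasible set of (2.2) is the graph $a=r(s)$, $b=r(t)$ over $s,t>0$, where $r(s)=-\alpha\ln(1-e^{-s/\alpha})$. With $W(z)=1/(e^z-1)$ we have

$$
r'(s)=-W(s/\alpha),\qquad r''(s)=\frac{W(s/\alpha)\big(1+W(s/\alpha)\big)}{\alpha}>0.
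$$

Thus (2.2) amounts to minimizing

$$
F(s,t)=-r(s)+r(t)+\tfrac12(s-2t)^2+\tfrac12t^2 .
$$

At a point of the form $(s,t)=\alpha(2k-\delta,\,k)$, the equations $F_s=F_t=0$ read

$$
W(2k-\delta)=\alpha\delta,\qquad W(k)=\alpha(k+2\delta). \tag{4.2}
$$

Eliminating $\alpha$ gives $\delta=\psi_k(\delta)$, where $\psi_k(\delta)=(k+2\delta)W(2k-\delta)/W(k)$. On $[0,1]$, the function $\psi_k$ is continuous and

$$
0<\psi_k(\delta)\le\frac{(k+2)W(2k-1)}{W(k)}\to0\qquad(k\to\infty).
$$

By the intermediate value theorem, for each large integer $k$ it has a fixed point $\delta_k\in(0,1)$, and $\delta_k\to0$. Define

$$
\alpha_k=\frac{W(k)}{k+2\delta_k},\qquad s_k=\alpha_k(2k-\delta_k),\qquad t_k=\alpha_kk .
$$

Then (4.2) holds. With $\alpha=\alpha_k$ in the definition of $r$, we have $r''(s_k)=\delta_k\big(1+W(2k-\delta_k)\big)\to0$. Therefore

$$
\nabla^2F(s_k,t_k)=\begin{pmatrix}1-r''(s_k)&-2\\-2&5+r''(t_k)\end{pmatrix}
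$$

is positive definite for large $k$, namely whenever $r''(s_k)<1/5$. So $x_k=(r(s_k),s_k,r(t_k),t_k)$ is a strict local minimizer of (2.2). Since $\alpha_k\sim e^{-k}/k$, all four coordinates of $x_k$ tend to zero.

Finally, the two constraint gradients of (2.2) are nonzero and have disjoint supports, so they are linearly independent. At a local minimizer of a twice continuously differentiable equality constrained problem with linearly independent constraint gradients, the KKT conditions hold and the Hessian of the Lagrangian is positive semidefinite on the tangent space [12, Chapter 12]. This is the condition of Definition 3.2. □

**Remark 4.2.** The proof of [8, Theorem 3.3] takes the limiting weights of a biactive index to lie in $(0,1)$. For this it refers to [8, Lemma 2.8(3)], which concerns parameters $\alpha_k$ chosen to suit a given sequence $\{x_k\}$. In the convergence theorem, however, the parameters are prescribed. In (4.1) the first index is biactive, yet $\eta_1^k=e^{-(2k-\delta_k)}\to0$. The proof of Theorem 3.1 given above makes no use of limits of the weights.

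## 5 Conclusions

The normalized KKT multipliers of the smooth problems solve the closed system (3.1). Letting $\alpha\to0$ in this system proves the main theorem of [8]: accumulation points satisfying MPCC-MFCQ are C-stationary. Under MPCC-LICQ and the weak second-order necessary condition, accumulation points are M-stationary. They are S-stationary if (3.2) also holds, but need not be so in general, even for strict local minimizers of the smooth problems and a convex quadratic objective.
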